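\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mix}[1]{\|#1\|_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Barycenter-Aligned Queries and the Minimax Stationarity Floor of Quantized Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order (ZO) optimizer that runs on a quantized model observes losses only at codewords, so the squared gradient norm it can guarantee stops decreasing at a floor. For $L$-smooth losses and a scalar grid of step $\Delta$ in $d$ dimensions, Shu and Zhu bound this floor by order $L^2\Delta^2d^3$ for grid-aligned queries and $L^2\Delta^2d^5$ for queries that ignore the grid. They give no lower bound and leave vector quantizers open. We determine both floors up to universal constants, for quantizers of every block length $m$. Once the number $N$ of queries exceeds an explicit polynomial threshold, the minimax floor is $\Theta\bigl(L^2\Delta^2d\sqrt{1+m/\log N}\bigr)$ if the optimizer can evaluate the quantizer, and $\Theta\bigl(L^2\Delta^2d\,(1+m/\log N)\bigr)$ if it cannot. For scalar quantizers, both $d^3$ and $d^5$ thus improve to the optimal $d$, with no increase in the order of the query count. For vector quantizers, alignment reduces the block-length penalty to its square root, and no method does better on any well-separated codebook. Our algorithm, BAQ-ZO, replaces each finite-difference endpoint by a weighted average of $O(\log\log m)$ codewords. It treats the quantizer as a black box and keeps no master weights. The upper bounds cover stochastic nonconvex losses, and the lower bounds hold already for noiseless strongly convex ones.
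\end{abstract}

\section{Introduction}

Zeroth-order methods need only loss values \cite{ghadimi,nesterov}, which allows large models to be fine-tuned without backpropagation \cite{mezo}. Running the forward passes in low precision saves further memory \cite{quzo}, but every submitted point is then rounded before its loss is computed. Shu and Zhu \cite{shuzhu} formalized this oracle for scalar companding quantizers and proposed CAQ-ZO, which places both endpoints of a Rademacher finite difference on the grid. Their main theorem compares it with ordinary weight-space queries. In the squared gradient norm, the first bound has a floor of order $L^2\Delta^2d^3$ and the second a floor of order at least $L^2\Delta^2d^5$.

That comparison leaves three questions. The first is whether either floor is necessary: with gradient access, a scalar grid costs only order $L^2\Delta^2d$ \cite{xu}. The second is whether alignment helps in a provable sense, which two upper bounds cannot decide. The third, raised in \cite[Appendix D.1]{shuzhu}, concerns vector quantizers such as the lattice and additive codebooks used for two-bit models \cite{quip,aqlm}. A general vector codebook has no coordinate neighbors and need not contain any symmetric stencil.

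We answer the three questions together by aligning \emph{barycenters} instead of endpoints. Rounding an endpoint by a distance $\rho$ changes its loss at first order in $\rho$. If several nearby codewords have the intended endpoint as their weighted mean, the same weighted mean of their losses is wrong only at second order. We find such codewords, to sufficient accuracy, by error feedback with doubly exponentially decaying weights. The second-order error cannot be removed, because a smooth loss can be shifted independently at each codeword of a separated codebook. These two error scales produce the two floors in Table~\ref{tab:floors}.

\begin{table}[h]
\centering
\caption{Floors for $\E\|\nabla F\|^2$ in units of $L^2\Delta^2$, with block length $m$ and $N$ queries.}
\label{tab:floors}
\small
\begin{tabular}{@{}llcc@{}}
\toprule
 & Quantizer & Blind queries & Aware queries\\
\midrule
Shu and Zhu \cite{shuzhu} & scalar compander & $O(d^5)$ & $O(d^3)$\\
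This paper & scalar & $\Theta(d)$ & $\Theta(d)$\\
This paper & block length $m$ & $\Theta\bigl(d(1+m/\log N)\bigr)$ & $\Theta\bigl(d\sqrt{1+m/\log N}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} First, we prove lower bounds against all adaptive randomized algorithms, with and without access to the quantizer (Theorem~\ref{thm:lower}). Second, we construct a short barycentric stencil for an arbitrary quantizer, and from it a gradient estimator whose error decreases with the query budget (Theorems~\ref{thm:stencil} and~\ref{thm:estimator}). Third, we obtain stationarity bounds that improve both halves of the theorem of Shu and Zhu, cover vector and finite codebooks, and reduce the leading stochastic query cost from $\epsilon^{-4}$ to $\epsilon^{-3}$ when a momentum buffer is allowed (Theorem~\ref{thm:stationarity}). Fourth, we show that the upper and lower floors agree, including the logarithm (Theorem~\ref{thm:minimax}). The results are worst-case statements with unoptimized constants, and we make no empirical claims.

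\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup}

The objective is $F(x)\defeq\E_\xi f(x;\xi)$ on $\R^d$, and the goal is a point with small gradient. A \emph{query} consists of a point $y$ and a sample $\xi$, either fresh or reused, and returns $f(Q(y);\xi)$ for a fixed quantizer $Q$. This is the oracle of \cite{shuzhu}. Each returned number counts as one query.

We write $L$ for the Lipschitz constant of the sample gradients, $\sigma^2$ for a bound on their variance, and $D$ for a bound on the optimality gap at the starting point $x_0$. Norms are Euclidean unless marked otherwise. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $c$ and $C$ involve only universal constants.

\subsection{Block Quantizers}

Split $x\in\R^d$ into $d/m$ blocks $x^{(b)}\in\R^m$, and let $\nabla_b$ be the gradient in block $b$. A \emph{block quantizer} applies to block $b$ a Borel map $Q_b:\R^m\to\cC_b$ that fixes each point of a locally finite codebook $\cC_b\subset\R^m$. It need not round to the nearest codeword. Scalar quantization is the case $m=1$, and unrestricted vector quantization is the case $m=d$. We always assume $Q(x_0)=x_0$.

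The quantizer has \emph{error radii} $\rho_b>0$ if $\|Q_b(y)-y\|\le\rho_b$ for all $y$. It has \emph{separations} $\lambda_b>0$ if distinct points of $\cC_b$ are at least $\lambda_b$ apart. Define the effective step and the base floor by
\begin{equation}
\Delta^2\defeq\frac4d\sum_b\rho_b^2,\qquad \Phi\defeq L^2\Delta^2d=4L^2\sum_b\rho_b^2 .
\end{equation}
For a uniform scalar grid, $\Delta$ is the grid step. A compander $\phi^{-1}\circ U\circ\phi$, where $U$ is uniform with step $\Delta_z$, fits this description in two ways. In the coordinate $z=\phi(x)$ it has $\Delta=\Delta_z$, and the loss is $f\circ\phi^{-1}$. In weight space it has $\Delta=B_\phi\Delta_z$, where $B_\phi$ bounds the slope of $\phi^{-1}$.

\subsection{Blind and Aware Queries}

An \emph{aware} algorithm may depend on $Q$ and evaluate it without spending queries. A \emph{blind} algorithm knows only $m$, the radii $\rho_b$ and the problem parameters $L,D,\sigma,x_0$, and it sees only the returned losses. CAQ-ZO is aware, and the weight-space baseline of \cite{shuzhu} is blind.

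For CAQ-ZO with $K$ directions per step and step size $\eta\le c/(L(1+d/K))$, Theorem~4 of \cite{shuzhu} reads, in the compander coordinate,
\begin{equation}
\label{eq:source}
\frac1T\sum_{t<T}\E\|\nabla F(x_t)\|^2\lesssim\frac{D}{\eta T}+L\eta\Bigl(1+\frac dK\Bigr)\sigma^2+L^2\Delta^2d^3+\frac{d\Delta^2}{\eta^2}.
\end{equation}
For the baseline, in weight space, the same theorem requires a finite-difference radius $\mu\gtrsim d\Delta$ and contains the term $L^2\mu^2d^3$. This gives the entry $d^5$ in Table~\ref{tab:floors}.

\section{Separated Codewords and Blind Rounding Hide the Descent Direction}
\label{sec:lower}

Suppose that within distance $R$ of the start, one block of the loss has slope of order $LR$ along an unknown unit vector $\theta$. Until they reveal something about $\theta$, all $N$ queries in this ball are likely to lie in the slab of half-width about $R\sqrt{\log N/m}$ orthogonal to $\theta$. The slope changes their losses by at most about $LR^2\sqrt{\log N/m}$.

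There are two ways to erase this signal. Smooth bumps at the codewords can cancel changes of order $L\lambda_b^2$, which hides $\theta$ from every algorithm. Alternatively, the quantizer can flatten a slab of half-width comparable to $\rho_b$, which hides $\theta$ from blind algorithms. The next theorem makes both statements precise. Hiding a direction in a slab is a known device for oracles with corrupted values \cite{singer,risteski,jin}. Here all returned values are exact values of a smooth loss.

\begin{theorem}[Lower Bounds on the Stationarity Floor]
\label{thm:lower}
Let $N\ge1$ and $L,D>0$. Let $\mathcal F$ be the class of $L$-smooth, $(L/4)$-strongly convex functions on $\R^d$ with $F(x_0)-\min F\le D$. Consider randomized algorithms that make at most $N$ adaptive queries to $F\circ Q$ and return any $\hat x\in\R^d$.
\begin{enumerate}
\item[(a)] For every block quantizer with separations $\lambda_b$ and every aware algorithm, some $F\in\mathcal F$ satisfies
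\[
\E\|\nabla F(\hat x)\|^2\gtrsim\min\Bigl\{LD,\ L^2\sum_b\lambda_b^2\,\sqrt{1+\frac m{\log(8N)}}\Bigr\}.
\]
\item[(b)] For all radii $\rho_b$ and every blind algorithm, some block quantizer with these error radii and some $F\in\mathcal F$ satisfy
\[
\E\|\nabla F(\hat x)\|^2\gtrsim\min\Bigl\{LD,\ \Phi\Bigl(1+\frac m{\log(8N)}\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The output need not be a codeword, so full-precision master weights do not avoid either bound. Part (a) also sets the target for an algorithm: the error of each measurement should be reduced to order $L\rho_b^2$.

\section{BAQ-ZO: Barycenter-Aligned Queries}
\label{sec:method}

BAQ-ZO has two integer design parameters, a stencil depth $n\ge1$ and a subspace dimension $p\in\{1,\dots,m\}$. They determine
\begin{equation}
\label{eq:params}
\kappa\defeq\lceil m/p\rceil,\qquad A\defeq\kappa^{1/(2^{n+1}-2)},\qquad M\defeq A^{2^{n-1}},\qquad\text{so that}\quad M^2=A\sqrt\kappa .
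\end{equation}
The floor will be of order $M^2\Phi$. For $n=1,2,3$, the factor $M^2$ equals $\kappa,\kappa^{2/3},\kappa^{4/7}$. The default depth is
\begin{equation}
\label{eq:depth}
n_m\defeq\lceil\log_2\log_2(4m)\rceil,\qquad\text{for which}\quad A\le\sqrt2\quad\text{and}\quad M^2\le\sqrt{2\kappa},
\end{equation}
because $2^{n_m+1}-2\ge2\log_2\kappa+2$.

The first mechanism is the stencil. To represent an endpoint $y\in\R^m$ in block $b$, set $a_j\defeq2^{1-j}A^{1-2^{j-1}}$ and $e_0\defeq0$, and for $j=1,\dots,n$ compute
\begin{equation}
\label{eq:stencil}
y_j=y+e_{j-1}/a_j,\qquad c_j=Q_b(y_j),\qquad e_j=a_j(y_j-c_j).
\end{equation}
With $\alpha_j\defeq a_j/\sum_ia_i$, the barycenter and the stencil value of a function $h$ are
\[
\bar c(y)\defeq\sum_j\alpha_jc_j,\qquad \tilde h(y)\defeq\sum_j\alpha_jh(c_j).
\]
Each codeword cancels the error left by its predecessors. Later codewords may lie far from $y$, but their weights are small enough to keep the second moment bounded.

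The second mechanism is the choice of directions. Write $\R^m$ as an orthogonal sum of subspaces $V_1,\dots,V_\kappa$ of dimensions between $1$ and $p$. Fix a maximal set $\cN_k$ of unit vectors in $V_k$ whose pairwise inner products have absolute value at most $1/2$. The directions are the vectors $u\in\bigcup_kO\cN_k$, where $O$ is a Haar-random orthogonal matrix. For an array $(z_u)$ indexed by the directions, put
\[
\mix{z_u}\defeq\Bigl(\sum_{k=1}^\kappa\max_{u\in O\cN_k}z_u^2\Bigr)^{1/2}.
\]
When $p=1$, the directions form a random orthonormal basis and this is the Euclidean norm.

To estimate the gradient at a codeword $x$, draw $\zeta=(\xi_b,O_b)_b$, consisting of an independent sample and rotation for each block. For block $b$, let $h(y)$ be the value of $f(\cdot;\xi_b)$ at $x$ with $x^{(b)}$ replaced by $y$. For $c\in\cC_b$, one query returns $h(c)$ exactly. With $\mu\defeq4M\rho_b$, compute for each direction the quotient and the barycentric chord,
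\begin{equation}
\label{eq:quotient}
q_u\defeq\frac{\tilde h(x^{(b)}+\mu u)-\tilde h(x^{(b)}-\mu u)}{2\mu},\qquad
\tilde u\defeq\frac{\bar c(x^{(b)}+\mu u)-\bar c(x^{(b)}-\mu u)}{2\mu}.
\end{equation}
The block estimate is the least-norm solution of a convex problem in $m$ variables:
\begin{equation}
\label{eq:fit}
\hat g^{(b)}(x;\zeta)\in\operatorname*{arg\,min}_{g\in\R^m}\mix{q_u-\ip g{\tilde u}}.
\end{equation}
For $m=n=1$, it is the difference quotient between two codewords along one coordinate.

Algorithm~\ref{alg:baq} uses this estimator in the STORM recursion \cite{storm}. It projects onto a closed convex set $\cX\ni x_0$, which keeps the iterates within the range of a finite codebook. The choice $\cX=\R^d$ is allowed. When $\beta=1$, the momentum terms vanish and are not evaluated. If in addition $\cX$ is a product over blocks, only two code vectors and the workspace of one block need to be stored.

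\begin{algorithm}[h]
\caption{BAQ-ZO}
\label{alg:baq}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} codeword $x_0$, integers $n,p,B,T$, and $\beta\in[1/B,1]$. Set $\eta=1/(8L)$.
\STATE Let $v_0$ be the mean of $\lceil B/\beta\rceil$ independent copies of $\hat g(x_0;\zeta)$.
\FOR{$t=0,\dots,T-1$}
\STATE If $t\ge1$, draw fresh $\zeta_1,\dots,\zeta_B$ and set $v_t=(1-\beta)v_{t-1}+\frac1B\sum_{i}\bigl[\hat g(x_t;\zeta_i)-(1-\beta)\hat g(x_{t-1};\zeta_i)\bigr]$.
\STATE Set $x_{t+1}=Q\bigl(\Pi_{\cX}(x_t-\eta v_t)\bigr)$.
\ENDFOR
\STATE Return $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The \emph{blind variant} uses the same directions without the stencil. At any $x\in\R^d$ and for each block $b$, let $\bar f_b$ be the mean of $B$ fresh sample losses. Embed the directions in block $b$ and set
\[
\mu\defeq32\sqrt\kappa\,\rho_b,\qquad q_u\defeq\frac{\bar f_b(Q(x+\mu u))-\bar f_b(Q(x-\mu u))}{2\mu}.
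\]
Solving Eq.~\eqref{eq:fit} with $u$ in place of $\tilde u$ gives an estimate $\check g(x)$. The update is $x_{t+1}=x_t-\check g(x_t)/L$, and the output is again a uniformly random iterate.

\section{Theoretical Guarantees and Comparisons}
\label{sec:theory}

We bound the error of one stencil, then that of the gradient estimate, and then the stationarity of the iterates. Proofs are in Appendix~\ref{app:upper}. Regularity is needed only on the convex set
\[
\cX^+\defeq\{x+e:\ x\in\cX,\ \|e^{(b)}\|\le8M\rho_b\text{ for all }b\}.
\]

\begin{assumption}[Sample Smoothness and Variance]
\label{as:loss}
Almost surely, $f(\cdot;\xi)$ has an $L$-Lipschitz gradient on $\cX^+$. For $x\in\cX^+$, we have $\E\nabla f(x;\xi)=\nabla F(x)$ and $\E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$. Also $F(x_0)-\inf_{\cX}F\le D$.
\end{assumption}

\begin{assumption}[Bounded Rounding Error]
\label{as:quant}
For every $x\in\cX^+$ and every block $b$, $\|Q_b(x^{(b)})-x^{(b)}\|\le\rho_b$.
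\end{assumption}

Assumption~\ref{as:loss} is the loss model of \cite{shuzhu}, stated on a fixed region instead of along the trajectory. Assumption~\ref{as:quant} replaces their compander structure. It applies directly to a lookup table inside its range, with no interpolation of the codebook.

\begin{theorem}[Barycentric Endpoint Residual]
\label{thm:stencil}
Suppose $Q_b$ has error at most $\rho$ on the ball of radius $2M\rho$ about $y$. Then the codewords in Eq.~\eqref{eq:stencil} lie within $3M\rho$ of $y$, and
\[
\|\bar c(y)-y\|\le\frac{A\rho}{M},\qquad\sum_j\alpha_j\|c_j-y\|^2\le10A\rho^2 .
\]
Consequently, if $h$ is $L$-smooth on the ball of radius $3M\rho$ about $y$, then
\begin{equation}
\label{eq:residual}
|\tilde h(y)-h(y)|\le\frac{A\rho}{M}\|\nabla h(y)\|+5LA\rho^2 .
\end{equation}
\end{theorem}

The fit in Eq.~\eqref{eq:fit} uses the chords $\tilde u$, so it is exact on linear functions. We may therefore apply Eq.~\eqref{eq:residual} after subtracting the linear part of the loss. The remaining gradient at an endpoint has norm at most $L\mu=4LM\rho$, and the residual is at most $9LA\rho^2$. At the default depth, this meets the target of Section~\ref{sec:lower}.

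\begin{theorem}[Estimator Error for Block Quantizers]
\label{thm:estimator}
Let Assumptions~\ref{as:loss} and~\ref{as:quant} hold. For $x\in Q(\cX)$, the estimate $\hat g(x;\zeta)$ uses at most $n3^pd$ queries and satisfies
\begin{equation}
\label{eq:est-aware}
\sum_b\E\|\hat g^{(b)}(x;\zeta)-\nabla_bf(x;\xi_b)\|^2\lesssim M^2\Phi .
\end{equation}
If $\cX=\R^d$, then for every $x$ the blind estimate uses at most $3^pdB$ queries and satisfies
\begin{equation}
\label{eq:est-blind}
\E\|\check g(x)-\nabla F(x)\|^2\le\frac1{32}\|\nabla F(x)\|^2+C\Bigl(\frac{\sigma^2}B+\kappa\Phi\Bigr).
\end{equation}
\end{theorem}

The measurement error is paid once for each of the $\kappa$ subspaces, and not once for each of the $m$ coordinates. Exploring a subspace costs up to $3^p$ stencils, so a budget of $N$ queries supports $p$ of order $\log N$.

To state the convergence result, define the gradient mapping $\mathcal G(x)\defeq\bigl(x-\Pi_{\cX}(x-\eta\nabla F(x))\bigr)/\eta$. It equals $\nabla F(x)$ when $\cX=\R^d$.

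\begin{theorem}[Stationarity for Block Quantizers]
\label{thm:stationarity}
Under Assumptions~\ref{as:loss} and~\ref{as:quant}, Algorithm~\ref{alg:baq} satisfies
\begin{equation}
\label{eq:stat-aware}
\frac1T\sum_{t<T}\E\|\mathcal G(x_t)\|^2\lesssim\frac{LD}T+\frac{\beta\sigma^2}B+M^2L^2\Delta^2d ,
\end{equation}
where $M^2\le\sqrt{2\lceil m/p\rceil}$ for $n=n_m$. It uses at most $n3^pd\,(\lceil B/\beta\rceil+2BT)$ queries, and at most $n3^pdBT$ when $\beta=1$. If the projection is almost surely never active, Eq.~\eqref{eq:stat-aware} also holds with $\nabla F$ in place of $\mathcal G$.

If $\cX=\R^d$, the blind variant uses at most $3^pdBT$ queries and satisfies
\begin{equation}
\label{eq:stat-blind}
\frac1T\sum_{t<T}\E\|\nabla F(x_t)\|^2\lesssim\frac{LD}T+\frac{\sigma^2}B+\lceil m/p\rceil L^2\Delta^2d .
\end{equation}
\end{theorem}

For a comparison with Eq.~\eqref{eq:source}, take $m=1$ and a target $\epsilon^2\le LD$. That bound reaches the target only if $\epsilon^2\gtrsim L^2\Delta^2d^3$ and its query count $2KT$ is at least of order $dLD\epsilon^{-2}(1+\sigma^2\epsilon^{-2})$. With $\beta=1$, Eq.~\eqref{eq:stat-aware} reaches the target with this order of queries as soon as $\epsilon^2\ge CL^2\Delta^2d$, and it evaluates each sample only twice. Eq.~\eqref{eq:stat-blind} improves the weight-space floor by a factor $d^4$. Since Eq.~\eqref{eq:stat-aware} can be applied directly in weight space, it also avoids the lower bound on the slope of $\phi^{-1}$ required by \cite[Theorem 5]{shuzhu}.

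For general $m$, take $p=1$, $n=n_m$, $T=\lceil CLD/\epsilon^2\rceil$, $B=\lceil1+C\sigma/\epsilon\rceil$ and $\beta=1/B$. Every target with $C\sqrt m\,\Phi\le\epsilon^2\le LD$ is then reached with
\begin{equation}
\label{eq:complexity}
O\Bigl(n_m\,d\,\Bigl[\frac{LD}{\epsilon^2}+\frac{LD\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Bigr]\Bigr)
\end{equation}
queries. Apart from the doubly logarithmic factor $n_m$, this is the $d\epsilon^{-3}$ rate of variance-reduced ZO without quantization \cite{spider}. For $\sigma=0$, Xia and Yuan \cite{xia} show that $\Omega(dLD/\epsilon^2)$ exact values are necessary when $\epsilon^2\le cLD$ and $d\ge C(LD/\epsilon^2)\log(2+LD/\epsilon^2)$. In that regime, Eq.~\eqref{eq:complexity} is optimal up to the factor $n_m$.

It remains to choose $p$ for a given budget. Fix $m$, the radii $\rho_b$, the parameters $L,D,\sigma,x_0$, and $\cX=\R^d$. Define
\[
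\mathcal R_{\rm aware}(N)\defeq\sup_Q\,\inf_{\text{aware}}\,\sup_f\,\E\|\nabla F(\hat x)\|^2,\qquad
\mathcal R_{\rm blind}(N)\defeq\inf_{\text{blind}}\,\sup_{Q,f}\,\E\|\nabla F(\hat x)\|^2 .
\]
The suprema range over losses and block quantizers satisfying Assumptions~\ref{as:loss} and~\ref{as:quant}. The infima range over randomized algorithms that make at most $N$ queries.

\begin{theorem}[Minimax Stationarity Floors]
\label{thm:minimax}
Let $N_0\defeq3n_md\,\lceil LD/\Phi\rceil\,\lceil1+\sigma^2/\Phi\rceil$. For every $N\ge N_0^2$,
\begin{align}
\mathcal R_{\rm aware}(N)&\asymp\min\Bigl\{LD,\ L^2\Delta^2d\,\sqrt{1+\frac m{\log N}}\Bigr\},\label{eq:mm-aware}\\
\mathcal R_{\rm blind}(N)&\asymp\min\Bigl\{LD,\ L^2\Delta^2d\,\Bigl(1+\frac m{\log N}\Bigr)\Bigr\}.\label{eq:mm-blind}
\end{align}
Moreover, Eq.~\eqref{eq:mm-aware} holds without the supremum over $Q$ for each admissible quantizer whose separations satisfy $\sum_b\lambda_b^2\gtrsim\sum_b\rho_b^2$.
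\end{theorem}

The term $LD$ is the trivial guarantee from returning $x_0$. Below it, the theorem identifies the block length at which query geometry starts to matter. For $m=O(\log N)$, which includes all scalar quantizers, both floors have order $\Phi$ and alignment can improve only the constant. For longer blocks, alignment gains a factor of order $\sqrt{m/\log N}$, and a penalty of the same order remains.

The remaining penalty is specific to forward-only access. If sample gradients at codewords replace $\hat g$, the proof of Theorem~\ref{thm:stationarity} gives the floor $O(\Phi)$ for every $m$. With loss values alone, reaching $O(\Phi)$ on a well-separated codebook takes $e^{\Omega(m)}$ queries once $LD/\Phi$ is large, by Theorem~\ref{thm:lower}(a).

\section{Conclusion}

The stationarity floor of quantized ZO is the base floor $L^2\Delta^2d$ times a power of $1+m/\log N$. The exponent is $1$ for blind queries and $1/2$ for aware ones, and barycentric stencils attain the second with black-box access to the quantizer.

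Some questions remain. The aware lower bound is tight only for well-separated codebooks, and long codes with small minimum distance may be easier. The blind lower bound uses an encoder that does not round to the nearest codeword. We also have not determined the minimax risk for $N<N_0^2$, or whether the factor $n_m$ in Eq.~\eqref{eq:complexity} can be removed.

\appendix

\section{Related Work}

The oracle model, and the idea that queries should be aligned with the quantizer, come from Shu and Zhu \cite{shuzhu}. QuZO \cite{quzo} handles low-bit forward passes by stochastic rounding of scalar perturbations. With gradients at codewords, Xu et al.\ \cite{xu} prove a tight floor of order $L^2\Delta^2d$ on finite uniform scalar grids without master weights. The scalar case of our upper bound shows that loss values suffice for this order, and there the estimator reduces to classical coordinate differences. We know of no earlier bound on the ZO stationarity floor for general vector quantizers, and of no earlier separation between blind and aware queries.

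The closest lower-bound arguments concern additive corruption of function values. They include results for convex objectives \cite{singer,risteski,pasechnyuk}, for second-order stationarity \cite{jin}, and for highly smooth objectives \cite{loginov}. We take the hidden-direction argument from this literature, where the angle $\sqrt{\log N/d}$ also appears \cite{pasechnyuk,loginov}. Finite differences under such corruption are analyzed in \cite{berahas}. These results take the corruption level as given, and their adversary may return incorrect values. Our work is to show which level a quantizer induces, first order for blind queries and second order for aware ones, and to realize each level with exact values of a smooth loss.

The algorithm also has known ingredients. Representing a point as a barycenter of codewords to obtain second-order accuracy is the principle behind stochastic rounding and dual quantization \cite{pages}, which uses $m+1$ vertices of a Delaunay simplex. Amplifying and requantizing a residual is the mechanism of $\beta$-encoders \cite{beta}. Theorem~\ref{thm:stencil} combines the two ideas, with weights chosen so that $O(\log\log m)$ codewords suffice. Orthogonal random directions are studied in \cite{kozak,feng}, and concentration on the sphere is applied to symmetric differences in \cite{shamir}. The union bound over a net of a random subspace follows Milman's proof of Dvoretzky's theorem \cite{milman}. Recursive variance reduction is taken from \cite{spider,storm}.

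\section{Mechanism and Main Proof Details}

\subsection{Concentration on the Sphere}

The proofs use two external facts. Let $\theta$ be uniform on the unit sphere of $\R^m$. For $m\ge2$, $\|y\|\le R$ and $s>0$, the cap bound \cite[Lemma 2.2]{ball} gives
\begin{equation}
\label{eq:cap}
\Prb\bigl(|\ip\theta y|\ge s\bigr)\le2\exp\bigl(-ms^2/(2R^2)\bigr).
\end{equation}
If $r$ is $\Lambda$-Lipschitz on the sphere and $\E r(\theta)=0$, then by \cite[Theorem 5.1.4]{vershynin}
\begin{equation}
\label{eq:levy}
\E\exp\bigl(c\,m\,r(\theta)^2/\Lambda^2\bigr)\le2
\end{equation}
for a universal $c>0$. For $m=1$ this is immediate, since $|r|\le\Lambda$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Translate so that $x_0=0$, and put $\ell\defeq\log(8N)$. We first work in one block and omit its index.

\paragraph{A function with a hidden slope.}
Let $O$ be a Haar-random orthogonal matrix with first column $\theta$. Let $\chi(y)\defeq(1-\|y\|^2)_+^2$. This function is $C^1$, vanishes outside the open unit ball, and satisfies $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|_{\rm op}\le8$ inside it. For $R>0$ set
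\[
\psi(y)\defeq\ip\theta y\,\chi(y/R),\qquad\tau\defeq LR/96 .
\]
Then $\psi(0)=0$, $\nabla\psi(0)=\theta$ and $|\psi(y)|\le|\ip\theta y|$. By the product rule, $\|\nabla^2\psi\|_{\rm op}\le(2+2+8)/R$ for $\|y\|<R$, so $\tau\psi$ is $(L/8)$-smooth on $\R^m$.

\begin{lemma}
\label{lem:slope}
Let $P$ be $(L/4)$-smooth with $\nabla P(0)=-\tau\theta$, and let $H(y)\defeq\frac L4\|y\|^2+P(y)$. Then $H$ is $L$-smooth and $(L/4)$-strongly convex, $H(0)-\min H\le2\tau^2/L$, and $\|\nabla H(y)\|^2\ge\frac34\tau^2$ whenever $\ip\theta y\le0$.
\end{lemma}

\begin{proof}
The quadratic term has Hessian $\frac L2I$, which gives smoothness and strong convexity. Strong convexity gives $H(0)-\min H\le2\|\nabla H(0)\|^2/L$. Finally, $\nabla H(y)$ is within $\frac L4\|y\|$ of $\frac L2y-\tau\theta$. Put $a=\frac L2\|y\|$. If $\ip\theta y\le0$, then $\|\nabla H(y)\|\ge\sqrt{a^2+\tau^2}-a/2\ge\frac{\sqrt3}2\tau$, by Cauchy--Schwarz.
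\end{proof}

For each part of the theorem we specify a radius $\bar R$. For every $R\in(0,\bar R]$, we construct $H$ as in Lemma~\ref{lem:slope}, a quantizer $Q$, and a function $H_0$ that does not depend on $O$, such that
\begin{equation}
\label{eq:hide}
\Prb_O\bigl(H(Q(y))\ne H_0(y)\bigr)\le\frac1{4N}\qquad\text{for every fixed }y\in\R^m .
\end{equation}

\paragraph{Aware queries.}
Here $Q$ is the given quantizer, with codebook $\cC\ni0$ and separation $\lambda$. Let
\[
\bar R\defeq\lambda\max\bigl\{1,(m/(32\ell))^{1/4}\bigr\},\qquad s\defeq\lambda^2/(4R),
\]
\[
P(y)\defeq-\tau\psi(y)+\sum_{c\in\cC:\ |\ip\theta c|\le s}\tau\psi(c)\,\chi\Bigl(\frac{2(y-c)}\lambda\Bigr).
\]
Only the finitely many codewords with $0<\|c\|<R$ contribute to the sum. Its terms vanish outside disjoint open balls of radius $\lambda/2$, and each has Hessian norm at most $32\tau s/\lambda^2=L/12$ in its ball. Cutting a segment at the boundaries of these balls shows that the sum is $(L/12)$-smooth. The sum also vanishes near the origin. Hence $P$ is $(L/4)$-smooth and $\nabla P(0)=-\tau\theta$.

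At a codeword $c$, we have $P(c)=0$ unless $0<\|c\|<R$ and $|\ip\theta c|>s$. If $R\le\lambda$, no codeword satisfies the first condition. Otherwise $\lambda^4<R^4\le m\lambda^4/(32\ell)$, and for a fixed $c$, Eq.~\eqref{eq:cap} bounds the probability of this event by
\[
2\exp\bigl(-m\lambda^4/(32R^4)\bigr)\le2e^{-\ell}=\frac1{4N}.
\]
Thus Eq.~\eqref{eq:hide} holds with $H_0(y)=\frac L4\|Q(y)\|^2$. Note that $\bar R^2\gtrsim\lambda^2\sqrt{1+m/\ell}$.

\paragraph{Blind queries.}
A maximal $\rho$-separated subset of $\R^m$ containing $0$ is within distance $\rho$ of every point. Nearest-point rounding to it therefore has both error radius and separation $\rho$. If $m\le8\ell$, part (b) follows from part (a) applied to these quantizers. So assume $m>8\ell$, and set
\[
\delta\defeq\rho/4,\qquad\bar R\defeq\delta\sqrt{m/(8\ell)}\ge\delta,\qquad P\defeq-\tau\psi .
\]
In this paragraph $y_1$ denotes the first coordinate of $y$. For each integer $k\ge0$, let $S_k$ be the sphere of radius $k\delta$ about the origin. Choose a finite $\delta$-net $\cC_k^0$ inside the equator $\{y\in S_k:y_1=0\}$ and a finite $\delta$-net $\cC_k^1$ inside $\{y\in S_k:|y_1|\ge\delta\}$. Given $y$, let $k=\lfloor\|y\|/\delta\rfloor$. Define $Q_*(y)$ as the nearest point of $\cC_k^0$ if $|y_1|<\delta$, and as the nearest point of $\cC_k^0\cup\cC_k^1$ otherwise, breaking ties in a fixed order. This map is Borel, has locally finite range, and fixes its codewords.

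To bound its error, let $y'$ be the radial projection of $y$ onto $S_k$, so that $\|y-y'\|\le\delta$ and $|y_1'|\le|y_1|$. If $|y'_1|\ge\delta$, the second rule applies and $y'$ is within $\delta$ of $\cC_k^1$. If $|y_1'|<\delta$, then $y'$ is within $\sqrt2\delta$ of the equator, and hence within $(1+\sqrt2)\delta$ of $\cC_k^0$. In both cases $\|Q_*(y)-y\|\le(2+\sqrt2)\delta\le\rho$.

Let $Q(y)\defeq OQ_*(O^\top y)$. Then $\|Q(y)\|=\delta\lfloor\|y\|/\delta\rfloor$, and $\ip\theta{Q(y)}=0$ whenever $|\ip\theta y|<\delta$. So $\psi(Q(y))\ne0$ requires both $\|y\|<R+\delta\le2\bar R$ and $|\ip\theta y|\ge\delta$. By Eq.~\eqref{eq:cap}, this has probability at most $2\exp(-m\delta^2/(8\bar R^2))=1/(4N)$. Thus Eq.~\eqref{eq:hide} holds with $H_0(y)=\frac L4\delta^2\lfloor\|y\|/\delta\rfloor^2$. Note that $\bar R^2\gtrsim\rho^2(1+m/\ell)$.

\paragraph{Summing over blocks.}
Apply the relevant construction independently in each block, with $R_b=\gamma\bar R_b$ and $\tau_b=LR_b/96$. Here $\gamma$ is the largest number in $(0,1]$ for which $2\sum_b\tau_b^2/L\le D$. By Lemma~\ref{lem:slope}, the function $F(x)\defeq\sum_bH_b(x^{(b)})$ belongs to $\mathcal F$. The algorithm depends on the rotations only through the returned losses: in part (a) the quantizer is fixed, and in part (b) the algorithm does not see it.

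Fix $b$, and condition on the random seed of the algorithm and on all rotations other than $O_b$. Consider a reference run in which the summand $H_b(Q_b(y^{(b)}))$ of every answer is replaced by the corresponding $H_0(y^{(b)})$. The queries of this run and its output $x'$ do not depend on $O_b$. By Eq.~\eqref{eq:hide} and a union bound, with probability at least $3/4$ the true and reference answers agree at all these queries. In that case the two runs coincide, by induction on the queries, and $\hat x=x'$.

By symmetry, $\ip{\theta_b}{x'^{(b)}}\le0$ with probability at least $1/2$. Both events hold with probability at least $1/4$, so Lemma~\ref{lem:slope} gives $\E\|\nabla_bF(\hat x)\|^2\ge\frac3{16}\tau_b^2$. Therefore
\[
\E\|\nabla F(\hat x)\|^2\ge\frac3{16}\sum_b\tau_b^2=\frac3{16}\min\Bigl\{\frac{LD}2,\ \frac{L^2}{96^2}\sum_b\bar R_b^2\Bigr\}.
\]
Some fixed choice of the rotations attains at least this average. The bounds on $\bar R_b^2$ now give both parts. \qed

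\subsection{Proofs for Section~\ref{sec:theory}}
\label{app:upper}

\subsubsection{Proof of Theorem~\ref{thm:stencil}}

The weights satisfy $a_1=1$ and $a_n\le A/M$, and for $2\le j\le n$,
\[
\frac{a_{j-1}}{a_j}=2A^{2^{j-2}}\in[2,2M],\qquad\frac{a_{j-1}^2}{a_j}=2^{3-j}A .
\]
We claim that $\|e_j\|\le a_j\rho$. This holds for $j=1$ because $y_1=y$. If it holds for $j-1$, then $\|y_j-y\|\le\rho a_{j-1}/a_j\le2M\rho$. Hence $\|c_j-y_j\|\le\rho$, which proves the claim for $j$. It follows that $\|c_1-y\|\le\rho$ and, for $j\ge2$,
\[
\|c_j-y\|\le\rho\Bigl(1+\frac{a_{j-1}}{a_j}\Bigr)\le\frac32\,\rho\,\frac{a_{j-1}}{a_j}\le3M\rho .
\]
Eq.~\eqref{eq:stencil} gives $a_j(c_j-y)=e_{j-1}-e_j$, so the first moment telescopes:
\[
\Bigl\|\sum_ja_j(c_j-y)\Bigr\|=\|e_n\|\le\frac{A\rho}M .
\]
The second moment satisfies
\[
\sum_ja_j\|c_j-y\|^2\le\rho^2+\frac94\rho^2\sum_{j\ge2}2^{3-j}A\le10A\rho^2 .
\]
Dividing by $\sum_ja_j\ge1$ proves both moment bounds. Averaging the inequality
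\[
|h(c_j)-h(y)-\ip{\nabla h(y)}{c_j-y}|\le\tfrac L2\|c_j-y\|^2
\]
with the weights $\alpha_j$ gives Eq.~\eqref{eq:residual}. \qed

\subsubsection{Proof of Theorem~\ref{thm:estimator}}

\paragraph{The directions.}
The points of $\pm\cN_k$ are at mutual distance at least $1$. The open balls of radius $1/2$ about them in $V_k$ are disjoint and lie in a ball of radius $3/2$, so $2|\cN_k|\le3^p$. Each block therefore uses at most $\kappa3^p\le m3^p$ endpoints. An endpoint costs $n$ queries for $\hat g$ and $B$ queries for $\check g$, which gives the stated counts.

By maximality, every unit vector of $V_k$ has inner product at least $1/2$ in absolute value with some member of $\cN_k$. Apply this to the projections of a vector $g\in\R^m$ onto the orthogonal subspaces $OV_k$. This gives the first of the following inequalities, and the second is immediate:
\begin{equation}
\label{eq:frame}
\mix{\ip gu}\ge\tfrac12\|g\|,\qquad\mix{z_u}\le\sqrt\kappa\,\max_u|z_u| .
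\end{equation}

\paragraph{The smooth remainder.}
Let $h$ be $L$-smooth on the ball of radius $\mu$ about $x^{(b)}$ and independent of $O$. Define
\[
g_*\defeq\nabla h(x^{(b)}),\qquad h_0(y)\defeq h(y)-\ip{g_*}y,\qquad r(u)\defeq\frac{h_0(x^{(b)}+\mu u)-h_0(x^{(b)}-\mu u)}{2\mu}.
\]
On that ball $\|\nabla h_0\|\le L\mu$, so $r$ is $L\mu$-Lipschitz on the unit ball. It is odd, so it has mean zero on the sphere. Each direction is uniform on the sphere. Jensen's inequality and Eq.~\eqref{eq:levy} give
\[
\exp\Bigl(\frac{cm}{L^2\mu^2}\,\E_O\max_{u\in O\cN_k}r(u)^2\Bigr)\le\E_O\sum_{u\in O\cN_k}\exp\Bigl(\frac{cm\,r(u)^2}{L^2\mu^2}\Bigr)\le2|\cN_k|\le3^p .
\]
Taking logarithms, summing over $k$ and using $\kappa p\le2m$, we obtain
\begin{equation}
\label{eq:remainder}
\E_O\mix{r(u)}^2\lesssim L^2\mu^2 .
\end{equation}

\paragraph{Aware queries.}
Fix a block, write $\rho=\rho_b$ and $\mu=4M\rho$, and condition on $\xi_b$. Let $h$ be as in Eq.~\eqref{eq:quotient}. Since $x\in Q(\cX)$, moving block $b$ of $x$ by at most $\mu+3M\rho=7M\rho$ keeps the point in $\cX^+$. So Theorem~\ref{thm:stencil} applies at every endpoint $x^{(b)}\pm\mu u$. Together with $M^2=A\sqrt\kappa$, it gives
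\[
\|\tilde u-u\|\le\frac{A\rho}{M\mu}=\frac1{4\sqrt\kappa}.
\]
By Eq.~\eqref{eq:frame}, for every $g$ and every $O$,
\begin{equation}
\label{eq:frame2}
\mix{\ip g{\tilde u}}\ge\tfrac12\|g\|-\tfrac14\|g\|=\tfrac14\|g\| .
\end{equation}
In particular, the minimum in Eq.~\eqref{eq:fit} is attained.

The stencil value of the linear function $\ip{g_*}\cdot$ at $y$ is $\ip{g_*}{\bar c(y)}$. Hence
\[
q_u-\ip{g_*}{\tilde u}=\frac{\tilde h_0(x^{(b)}+\mu u)-\tilde h_0(x^{(b)}-\mu u)}{2\mu}=r(u)+\omega_u ,
\]
where Eq.~\eqref{eq:residual}, applied to $h_0$ at both endpoints, gives
\[
|\omega_u|\le\frac1\mu\Bigl(\frac{A\rho}ML\mu+5LA\rho^2\Bigr)=\frac{9LA\rho^2}\mu=\frac{9L\mu}{16\sqrt\kappa}.
\]
The residual of the minimizer $\hat g^{(b)}$ is no larger than that of $g_*$. Eq.~\eqref{eq:frame2} and the triangle inequality therefore yield
\[
\tfrac14\|\hat g^{(b)}-g_*\|\le2\mix{r(u)+\omega_u}\le2\mix{r(u)}+2L\mu .
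\]
Here $g_*=\nabla_bf(x;\xi_b)$. By Eq.~\eqref{eq:remainder}, $\E\|\hat g^{(b)}-g_*\|^2\lesssim L^2M^2\rho_b^2$. Summing over blocks proves Eq.~\eqref{eq:est-aware}.

\paragraph{Blind queries.}
Now $\mu=32\sqrt\kappa\rho$, and $h(y)$ denotes the value of $\bar f_b$ at $Q(x)$ with block $b$ replaced by $y$. The oracle supplies $h(Q_b(y))$ at the endpoints $y=x^{(b)}\pm\mu u$. By smoothness, $|h(Q_b(y))-h(y)|\le\rho(\|g_*\|+2L\mu)$ there. Hence $q_u-\ip{g_*}u=r(u)+\omega_u$ with
\[
|\omega_u|\le\frac{\|g_*\|+2L\mu}{32\sqrt\kappa}.
\]
Comparing residuals as before, now with Eq.~\eqref{eq:frame}, gives
\begin{equation}
\label{eq:blind-block}
\|\check g^{(b)}-g_*\|\le4\mix{r(u)+\omega_u}\le\tfrac18\|g_*\|+4\mix{r(u)}+\tfrac14L\mu .
\end{equation}
Let $G\in\R^d$ collect the vectors $g_*$ of all blocks. We have
\[
\|G^{(b)}-\nabla_b\bar f_b(Q(x))\|\le L\rho_b,\qquad
\sum_b\E\|\nabla_b\bar f_b(Q(x))-\nabla_bF(Q(x))\|^2\le\frac{\sigma^2}B,
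\]
and $\|\nabla F(Q(x))-\nabla F(x)\|\le\sqrt\Phi/2$. So $(\E\|G-\nabla F(x)\|^2)^{1/2}\le\sqrt\Phi+\sigma/\sqrt B$. Minkowski's inequality, with Eqs.~\eqref{eq:remainder} and~\eqref{eq:blind-block}, now gives
\[
\bigl(\E\|\check g(x)-\nabla F(x)\|^2\bigr)^{1/2}\le\tfrac18\|\nabla F(x)\|+C\bigl(\sqrt{\kappa\Phi}+\sigma/\sqrt B\bigr).
\]
Squaring proves Eq.~\eqref{eq:est-blind}. \qed

\subsubsection{Proof of Theorem~\ref{thm:stationarity}}

The query counts follow from Theorem~\ref{thm:estimator}.

\paragraph{Moments of the estimator.}
Put $\Psi\defeq M^2\Phi\ge\Phi$ and $g(x;\zeta)\defeq(\nabla_bf(x;\xi_b))_b$. Every $\xi_b$ has the law of $\xi$. Summing over blocks therefore shows that $g(x;\zeta)$ has mean $\nabla F(x)$ and variance at most $\sigma^2$, and that $\E\|g(x;\zeta)-g(x';\zeta)\|^2\le L^2\|x-x'\|^2$.

Let $\bar g(x)\defeq\E\hat g(x;\zeta)$. For $x,x'\in Q(\cX)$, Eq.~\eqref{eq:est-aware} gives
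\begin{equation}
\label{eq:moments}
\begin{gathered}
\|\bar g(x)-\nabla F(x)\|^2\le C\Psi,\qquad\E\|\hat g(x;\zeta)-\bar g(x)\|^2\le2\sigma^2+C\Psi,\\
\E\|\hat g(x;\zeta)-\hat g(x';\zeta)\|^2\le3L^2\|x-x'\|^2+C\Psi .
\end{gathered}
\end{equation}
Set $w_0\defeq x_0$ and $w_{t+1}\defeq\Pi_{\cX}(x_t-\eta v_t)$. Then $w_t\in\cX$ and $x_t=Q(w_t)$, so
\begin{equation}
\label{eq:xw}
L^2\|x_t-w_t\|^2\le\Phi/4,\qquad L^2\|x_t-x_{t-1}\|^2\le2L^2\|w_t-w_{t-1}\|^2+2\Phi .
\end{equation}

\paragraph{Tracking error.}
We compare $v_t$ with $\bar g(x_t)$ instead of $\nabla F(x_t)$, so that the bias does not accumulate. Let
\[
z_t\defeq v_t-\bar g(x_t),\qquad E_t\defeq\E\|z_t\|^2,\qquad s_t\defeq\E\|w_{t+1}-w_t\|^2 .
\]
These expectations are finite, by Eq.~\eqref{eq:moments} and induction. For $t\ge1$ we have $z_t=(1-\beta)z_{t-1}+\frac1B\sum_iZ_i$, where
\[
Z_i=\beta\bigl[\hat g(x_t;\zeta_i)-\bar g(x_t)\bigr]+(1-\beta)\bigl[\hat g(x_t;\zeta_i)-\hat g(x_{t-1};\zeta_i)-\bar g(x_t)+\bar g(x_{t-1})\bigr].
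\]
Given the past, the $Z_i$ are independent and centered. Eqs.~\eqref{eq:moments} and~\eqref{eq:xw} give
\[
E_t\le(1-\beta)E_{t-1}+\frac{4\beta^2\sigma^2+12L^2s_{t-1}+C\Psi}B,\qquad E_0\le\frac\beta B(2\sigma^2+C\Psi).
\]
Put $S\defeq\sum_{t<T}s_t$ and $\Gamma\defeq\beta\sigma^2/B+\Psi$. Unrolling the recursion and using $\beta B\ge1$,
\begin{equation}
\label{eq:tracking}
\sum_{t<T}E_t\le TE_0+\frac{4T\beta^2\sigma^2+12L^2S+CT\Psi}{\beta B}\le12L^2S+CT\Gamma .
\end{equation}

\paragraph{Descent.}
Let $v'_t\defeq v_t+(w_t-x_t)/\eta$, so that $w_{t+1}=\Pi_{\cX}(w_t-\eta v_t')$. Since $w_t\in\cX$, the projection inequality gives $\ip{v_t'}{w_{t+1}-w_t}\le-\|w_{t+1}-w_t\|^2/\eta$. By smoothness and Young's inequality,
\[
F(w_{t+1})\le F(w_t)+\frac\eta2\|v_t'-\nabla F(w_t)\|^2-\Bigl(\frac1{2\eta}-\frac L2\Bigr)\|w_{t+1}-w_t\|^2 .
\]
With $\eta=1/(8L)$, Eqs.~\eqref{eq:moments} and~\eqref{eq:xw} give $\|v_t'-\nabla F(w_t)\|^2\le2\|z_t\|^2+C\Psi$. Take expectations, sum over $t$, and insert Eq.~\eqref{eq:tracking}:
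\[
\frac72LS\le D+\frac1{8L}\sum_{t<T}E_t+\frac{CT\Psi}L\le D+\frac32LS+\frac{CT\Gamma}L .
\]
Hence $L^2S\lesssim LD+T\Gamma$. By Eq.~\eqref{eq:tracking}, the same bound holds for $\sum_{t<T}E_t$.

The projection is nonexpansive, so
\[
\|\mathcal G(x_t)\|\le\frac{\|x_t-w_{t+1}\|}\eta+\|v_t-\nabla F(x_t)\|\le8L\|w_{t+1}-w_t\|+\|z_t\|+C\sqrt\Psi .
\]
Squaring and averaging proves Eq.~\eqref{eq:stat-aware}. When the projection is inactive, $(x_t-w_{t+1})/\eta=v_t$, so the middle expression also bounds $\|\nabla F(x_t)\|$.

\paragraph{The blind variant.}
For the update $x_{t+1}=x_t-\check g(x_t)/L$, smoothness gives
\[
F(x_{t+1})\le F(x_t)-\frac1{2L}\|\nabla F(x_t)\|^2+\frac1{2L}\|\check g(x_t)-\nabla F(x_t)\|^2 .
\]
Apply Eq.~\eqref{eq:est-blind} conditionally on $x_t$ and sum over $t$. This gives
\[
\frac{31}{32}\sum_{t<T}\E\|\nabla F(x_t)\|^2\le2LD+CT\Bigl(\frac{\sigma^2}B+\kappa\Phi\Bigr),
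\]
which is Eq.~\eqref{eq:stat-blind}. \qed

\subsubsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bounds, choose
\[
T=\lceil LD/\Phi\rceil,\quad B=\lceil1+\sigma^2/\Phi\rceil,\quad\beta=1,\quad n=n_m,\quad p=\min\bigl\{m,\ 1+\lfloor\log_3(N/N_0)\rfloor\bigr\}.
\]
Both methods use at most $n_m3^pdBT=3^{p-1}N_0\le N$ queries. Either $p=m$ and $\kappa=1$, or $p\ge\log_3(N/N_0)\ge\frac12\log_3N$. In both cases $\kappa\lesssim1+m/\log N$.

The terms $LD/T$ and $\sigma^2/B$ are at most $\Phi$. For every admissible quantizer, Theorem~\ref{thm:stationarity} therefore bounds the risk by $C\sqrt\kappa\,\Phi$ for BAQ-ZO and by $C\kappa\Phi$ for the blind variant. Returning $x_0$ instead gives $\|\nabla F(x_0)\|^2\le2LD$. Which of the two guarantees is better depends only on known parameters, so both upper bounds follow.

For the lower bounds, note that $N\ge9$, so $\log(8N)\le2\log N$. The noiseless losses in $\mathcal F$ satisfy Assumption~\ref{as:loss} for every $\sigma$. Theorem~\ref{thm:lower}(b) gives the lower bound in Eq.~\eqref{eq:mm-blind}. Theorem~\ref{thm:lower}(a) gives the lower bound in Eq.~\eqref{eq:mm-aware} for every quantizer with $\sum_b\lambda_b^2\gtrsim\sum_b\rho_b^2$. Such a quantizer exists for all $m$ and all radii: in block $b$, round to the nearest point of a maximal $\rho_b$-separated set containing $x_0^{(b)}$. \qed

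\end{document}
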